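# Classification with Maximum Value Functions and Logistic Loss: Optimal Rates in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shi and Zhou found the optimal rate of the excess logistic risk when the conditional class probability is a composition of low-dimensional Hölder functions and maximum value functions. Their exponent is free of the input dimension $d$. Their constant depends on the width of the composition, which is of order $d$ in their motivating example. We determine how far the result can be made uniform in $d$. For uniform inputs, width $d$, at least six layers, and components of $d_*$ variables with smoothness $\beta\ge1$, the minimax excess logistic risk has order
$$\min\Big\{(d/n)^{\frac{\beta}{\beta+d_*}}+d^2/n,\ 1/\log n\Big\}.$$
This holds up to constants for $d\le\sqrt{n/\log n}$, and up to a factor $\log\log n$ for all $d\le e^{\sqrt n}$. Polynomial convergence is thus lost at $d\approx\sqrt n$, although consistency survives in far higher dimension. For every smoothness and depth, we also identify the best rate that is uniform over this range of $d$. It is a power of $\log n$, which we compute, as soon as two maxima can be separated by a smooth function. Otherwise it is polynomial, and we find its exact order.

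**Keywords and phrases:** binary classification; logistic loss; max-pooling; minimax lower bounds; curse of dimensionality

## 1 Introduction

We consider binary classification on $[0,1]^d$ when $d$ may grow with the sample size $n$. Let $P$ be a distribution on $[0,1]^d\times\{-1,1\}$ with marginal $P_X$ and conditional probability function $\eta(x)=P(\{1\}|x)$. For the logistic loss $\phi(t)=\log(1+e^{-t})$, the excess logistic risk and the excess misclassification error of a real-valued function $f$ are
$$\mathcal E^\phi_P(f)=\int \mathrm{kl}\Big(\eta,\frac1{1+e^{-f}}\Big)dP_X,\qquad \mathcal E_P(f)=\int_{\{\operatorname{sgn}f\ne\operatorname{sgn}(2\eta-1)\}}|2\eta-1|\,dP_X .$$
Here $\mathrm{kl}(p,p')$ is the Kullback–Leibler divergence between the Bernoulli laws with means $p$ and $p'$.

Zhang, Shi and Zhou [21] assume that $\eta$ is a composition of $q+1$ layers of width $K$. Each component is either a Hölder-$\beta$ function of $d_*$ variables or a maximum of at most $d_\star$ variables. They prove that, up to a logarithmic factor, the minimax rate of the excess logistic risk is
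$$n^{-\frac{\gamma_q}{\gamma_q+d_*}},\qquad \gamma_q=\beta(1\wedge\beta)^q, \tag{1.1}$$
and that empirical risk minimization over ReLU networks attains it. The parameters $d,K,d_\star$ are held fixed as $n\to\infty$, and the constant in the upper bound depends on them.

That dependence matters in the example with which [21] motivates the maximum value functions. An image contains a cat if one of its subparts does, so $\eta$ is a maximum over subparts that cover the image. If the subparts have bounded size, there are at least a constant times $d$ of them. We ask how much of (1.1) remains when $K=d_\star=d$. We take $P_X$ uniform, as in the lower bounds of [21], and obtain the following answers.

- For $q\ge5$ and $d\le\sqrt{n/\log n}$, we determine the minimax risk up to constants, provided that $\beta\ge1$ or $d_*\ge2$ (Theorems 2.1 and 2.4). Two terms that are polynomial in $d$ must be added to (1.1), whatever the estimator.
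- For $q\ge2$, the risk stops growing with $d$ at the level $(\log n)^{-\kappa+o(1)}$ (Theorems 2.2 and 2.5), where
$$\kappa=\beta\wedge2\ \text{ if }q=2,\qquad \kappa=(1\wedge\beta)^{q-1}\ \text{ if }q\ge3. \tag{1.2}$$
- If no two maxima are separated by a Hölder component, the rate stays polynomial and depends on $d$ only through $\log d$ (Theorems 2.3 and 2.6). For $\beta\ge1$ and $q\ge1$ it is $(\log d/n)^{1/(1+d_*^q)}$. Neither smoothness beyond one nor the hierarchy beneath the maximum helps.

The remainder of this section fixes notation. Section 2 states the upper bounds and then the lower bounds. Section 3 compares them with earlier work, and Section 4 lists what remains open. Appendices A and B collect tools, and Appendix C contains the proofs.

### 1.1 Conventions and Notations

We fix $q\ge0$, $d_*\ge1$, $\beta>0$ and $r\ge2$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these four numbers. We always assume that $n$ and $d$ exceed such a constant. We put
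$$b=1\wedge\beta,\qquad \gamma_i=\beta b^i,\qquad s_i=(d_*/b)^i .$$

Lebesgue measure on $[0,1]^d$ is denoted by $\lambda$, and integrals and $L^p$ norms refer to it. The logarithm of the covering number of $\mathcal A$ in $L^p$ at radius $\varepsilon$ is $H_p(\mathcal A,\varepsilon)$. A function is *$(L,\alpha)$-Hölder* if $|u(x)-u(y)|\le L\|x-y\|_\infty^\alpha$.

As in [21], the ball $\mathcal B^\beta_r$ consists of the functions on $[0,1]^{d_*}$ with Hölder norm at most $r$. With $k=\lceil\beta\rceil-1$, this norm is the largest supremum of a derivative of order at most $k$, plus the largest Euclidean Hölder-$(\beta-k)$ seminorm of a derivative of order $k$.

Let $P_\eta$ have marginal $\lambda$ and conditional probability function $\eta$. For a class $\mathcal A$ of $[0,1]$-valued functions, put
$$\mathfrak R_n(\mathcal A)=\inf_{\hat f_n}\sup_{\eta\in\mathcal A}\mathbf E_{P_\eta^{\otimes n}}\,\mathcal E^\phi_{P_\eta}(\hat f_n),$$
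where the infimum runs over all estimators.

### 1.2 Spaces of Compositional Functions

We describe the space $\mathcal G_d^{\mathbf{CHOM}}(q,K,d_\star,d_*,\beta,r)$ of [21] in terms of *circuits*. The inputs $x_1,\dots,x_d$ form layer $-1$. Layers $0,\dots,q-1$ have $K$ gates each, and layer $q$ has a single output gate. Each gate reads the preceding layer and is of one of two types:

- A *maximum gate* returns the maximum of between $1$ and $d_\star$ values.
- A *Hölder gate* applies a function in $\mathcal B^\beta_r$ to $d_*$ values. Below the output layer, this function must map $[0,1]^{d_*}$ into $[0,1]$.

A Hölder gate may ignore arguments, unused gates may be set to zero, and a maximum gate with one argument copies a value to the next layer. We call a circuit *single-pooling* if no directed path meets a maximum gate, later a Hölder gate, and later another maximum gate. For $q\le1$ every circuit is single-pooling.

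### 1.3 Glossary

| Symbol | Meaning |
|---|---|
| $\mathcal G_q(d)$ | The $[0,1]$-valued functions computed by circuits with $K=d_\star=d$ |
| $\overline{\mathcal G}_q(d)$ | The same, with arbitrary finite $K$ and $d_\star$ |
| $\mathcal S_q(d),\ \overline{\mathcal S}_q(d)$ | The corresponding classes for single-pooling circuits |
| $\kappa$ | The exponent in (1.2) |
| $\mathsf h^2(p,p')$ | $(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2$ |

## 2 Main Results

### 2.1 Main Upper Bounds

The first bound comes from counting. For $q\ge1$ let
$$\rho_q(n,d)=n^{-\frac{\gamma_q}{\gamma_q+d_*}}+\Big(\frac dn\Big)^{\frac{\gamma_{q-1}}{\gamma_{q-1}+d_*}}+\frac{d^2}n .$$

**Theorem 2.1.** *For $q\ge1$ we have $\mathfrak R_n(\mathcal G_q(d))\lesssim\rho_q(n,d)$.*

*Suppose also that $\beta\ge1$ and $d\le\sqrt{n/\log n}$. Consider the ReLU networks with depth at most $C\log n$, width and number of nonzero parameters at most $Cn\rho_q\log n$, parameters bounded by $1$, and output bounded by $\log n$. For a suitable $C$, the empirical logistic risk minimizer over these networks has expected excess logistic risk $\lesssim(\log n)^5\rho_q$, uniformly over $\mathcal G_q(d)$.*

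The second term of $\rho_q$ involves $\gamma_{q-1}$ because all but boundedly many gates reach the output only through a maximum gate, which loses no regularity. The third term pays for the wiring. Counting gives nothing once $d\ge\sqrt n$, but the next theorem still does.

**Theorem 2.2.** *For $q\ge2$ and $d\le e^{\sqrt n}$,*
$$\mathfrak R_n(\overline{\mathcal G}_q(d))\lesssim\frac{(\log\log n)^{1+\kappa}}{(\log n)^{\kappa}} .$$

The proof bounds the total influence of the binary digits of the input, and then approximates level sets by sparse Walsh polynomials. The case $q=2$ is special because a smooth gate with values in $[0,1]$ must flatten as it approaches $0$ or $1$. With one more layer, a maximum with a constant followed by a shift escapes this restriction.

Some condition on the marginal is necessary. If $P_X$ is uniform on the $d$ unit vectors, one maximum gate realizes every labelling with at least one positive label, so uniform consistency fails for $d\ge2n$.

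**Theorem 2.3.** *For every $q\ge0$,*
$$\mathfrak R_n(\overline{\mathcal S}_q(d))\lesssim n^{-\frac{\gamma_q}{\gamma_q+d_*}}+\Big(\frac{\log (nd)}n\Big)^{\frac1{1+s_q}} .$$

The key step is Lemma C.2. It approximates a maximum of arbitrarily many $(L,\alpha)$-Hölder functions, each of $w$ variables, by a maximum of $O(\varepsilon^{-w/\alpha})$ weighted indicators of boxes. The number of boxes does not depend on $d$.

### 2.2 Main Lower Bounds

Each of the three upper bounds has a converse.

**Theorem 2.4.** *Let $q\ge5$, and suppose that $\beta\ge1$ or $d_*\ge2$. For $d\le\sqrt{n/\log n}$ we have $\mathfrak R_n(\mathcal G_q(d))\gtrsim\rho_q(n,d)$. For all larger $d$ we have $\mathfrak R_n(\mathcal G_q(d))\gtrsim1/\log n$.*

**Theorem 2.5.** *For $q\ge2$ and $d\ge n$ we have $\mathfrak R_n(\mathcal G_q(d))\gtrsim(\log n)^{-\kappa}$.*

Both proofs use one layer of $k$ maxima to mark out $k$ disjoint events. Each event has probability of order $1/k$, yet it is recognized with a margin as large as $1/\log k$. The later layers store independent information on each event.

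**Theorem 2.6.** *For every $q\ge0$ and $n\le d\le e^{\sqrt n}$,*
$$\mathfrak R_n(\mathcal S_q(d))\gtrsim n^{-\frac{\gamma_q}{\gamma_q+d_*}}+\Big(\frac{\log d}n\Big)^{\frac1{1+s_q}} .$$

For $\beta\ge1$ and $q\ge5$, the bounds cover every dimension up to $e^{\sqrt n}$, and they extend to the misclassification error.

**Corollary 2.1.** *Let $\beta\ge1$, $q\ge5$ and $d\le e^{\sqrt n}$. Define*
$$\rho^{\log}=\min\Big\{\Big(\frac dn\Big)^{\frac\beta{\beta+d_*}}+\frac{d^2}n,\ \frac1{\log n}\Big\},\qquad \rho^{0\text{-}1}=\min\Big\{\Big(\frac dn\Big)^{\frac\beta{2\beta+d_*}}+\frac d{\sqrt n},\ \frac1{\log n}\Big\}.$$
*Then $\rho^{\log}\lesssim\mathfrak R_n(\mathcal G_q(d))\lesssim\rho^{\log}\log\log n$. The minimax excess misclassification error over $\mathcal G_q(d)$ satisfies the same bounds with $\rho^{0\text{-}1}$.*

## 3 Discussions on Related Work

The closest work is [21], together with its sequel [22] on the misclassification error under a noise condition. Both determine the exponent of $n$ for a fixed class, and our results are consistent with theirs. For $\beta\ge1$ and $q\ge5$, letting $n\to\infty$ in Theorems 2.1 and 2.4 shows that the best constant in front of (1.1) has order $d^{\beta/(\beta+d_*)}$. Once $d$ exceeds $n^{d_*/(\beta+2d_*)}$, learning the wiring costs more than learning the smooth components. The network statement in Theorem 2.1 only tracks constants in the proofs of [21]. What is new is that no estimator can do better, apart from logarithms.

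Compositional models without maximum gates are treated in [5, 15, 18]. A term quadratic in the width also appears in the minimax bounds of [7], for regression functions that are themselves ReLU networks. In the hierarchical max-pooling model of Kohler, Krzyżak and Walter [12], one unknown feature is applied to every patch, and the rate benefits from its smoothness and hierarchy. In the proof of Theorem 2.6 the feature is even known, and only the set of pooled patches is unknown. That alone removes both benefits.

Austin [1] proved that Lipschitz functions for the $\ell^\infty$ metric are close in measure to functions of boundedly many coordinates. Benjamini et al. [2] obtained quantitative results of this kind from Friedgut's theorem [6], and we follow their use of binary digits and level sets. A bound on the number of coordinates does not give the exponent in Theorem 2.2, so we use the Fourier entropy theorem of Kelman et al. [11]. Bizeul and Klartag [4] study the analogous entropy problem for the Euclidean metric, where a fixed accuracy costs a power of $d$.

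Lemma C.2 adapts the sparsification of disjunctive normal forms and decision lists [9, 14], and its use of Janson's inequality follows Rossman [17]. The gradient estimate for $q=2$ is a form of Glaeser's inequality [8]. The events in our lower bounds are a variant of the tribes of Ben-Or and Linial [3], with overlaps controlled as in the designs of Nisan and Wigderson [16]. Placing the hard distributions near $\eta=0$ or $\eta=1$ is taken from [21].

## 4 Conclusion

Maximum value functions do not affect the exponent (1.1), but they govern the risk when the width is comparable to the dimension. One stage of pooling still allows a polynomial rate that depends on $d$ only logarithmically. Two stages allow only a logarithmic rate.

Several gaps remain. Theorems 2.2 and 2.5 differ by a power of $\log\log n$. The Fourier entropy–influence conjecture would remove the corresponding factor from Corollary 2.1. For $d<n$, we have not determined the risk when $q\le4$, or when $\beta<1$ and $d_*=1$. For $\beta<1$ and $\sqrt{n/\log n}<d<n$, we have not determined the power of $\log n$. Finally, the estimators in Theorems 2.2 and 2.3 are mixtures over finite nets, and we make no claim that they can be computed efficiently.

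## Appendix A. Risk Bounds from Covering and Packing

We use the elementary inequalities
$$\tfrac14(p-p')^2\le\mathsf h^2(p,p')\le2|p-p'|,\qquad \mathsf h^2(p,p')\le\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}. \tag{A.1}$$
Since $t\log t-t+1\le(2+\log_+t)(\sqrt t-1)^2$ for $t\ge0$, we also have
$$\mathrm{kl}(p,p')\le\big(2+\log\tfrac1\varepsilon\big)\mathsf h^2(p,p')\qquad\text{for }p'\in[\varepsilon,1-\varepsilon]. \tag{A.2}$$
The next two lemmas are standard [19, 20].

**Lemma A.1.** *Let $\mathcal N$ be a finite set of $[0,1]$-valued functions, and let $0<\varepsilon\le1/4$.*

1. *If each $\eta\in\mathcal A$ has some $g\in\mathcal N$ with $\|\eta-g\|_2\le\varepsilon$, then $\mathfrak R_n(\mathcal A)\le8\varepsilon+n^{-1}\log\#\mathcal N$.*
2. *If each $\eta\in\mathcal A$ has some $g\in\mathcal N$ with $\int\mathsf h^2(\eta,g)\le\varepsilon$, then $\mathfrak R_n(\mathcal A)\le C\varepsilon\log\frac1\varepsilon+n^{-1}\log\#\mathcal N$.*

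*Proof.* Clip the members of $\mathcal N$ to $[\varepsilon,1-\varepsilon]$. By (A.1) and (A.2), $\min_g\int\mathrm{kl}(\eta,g)$ is then at most the first term of the claimed bound. Let $\hat\eta_t$ be the posterior mean after $t$ observations under the uniform prior on $\mathcal N$. The mixture likelihood is at least $1/\#\mathcal N$ times the likelihood of any $g$. Hence
$$\sum_{t=0}^{n-1}\mathbf E\int\mathrm{kl}(\eta,\hat\eta_t)\le\log\#\mathcal N+n\int\mathrm{kl}(\eta,g).$$
By convexity, the logit of $n^{-1}\sum_t\hat\eta_t$ satisfies the bound. ∎

**Lemma A.2.** *Let $(\eta_\omega)_{\omega\in\Omega}$ be a finite family in $\mathcal A$. Suppose that $\int\mathrm{kl}(\eta_\omega,p_0)\le\varepsilon$ for all $\omega$ and some constant $p_0\in(0,1)$.*

1. *If $\log\#\Omega\ge2(n\varepsilon+1)$ and $\int\mathsf h^2(\eta_\omega,\eta_{\omega'})\ge a\varepsilon$ for all $\omega\ne\omega'$, then $\mathfrak R_n(\mathcal A)\ge a\varepsilon/8$.*
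2. *Let $\Omega=\{0,1\}^N$ with $N\ge24(n\varepsilon+1)$. Suppose there are disjoint sets $A_1,\dots,A_N$ of measure at least $a/N$ such that $\mathsf h^2(\eta_\omega,\eta_{\omega'})\ge a\varepsilon$ on $A_i$ whenever $\omega_i\ne\omega_i'$. Then $\mathfrak R_n(\mathcal A)\ge a^2\varepsilon/64$.*

*Proof.* For uniform $\omega$, the mutual information between $\omega$ and the sample is at most $n\varepsilon$. By Fano's inequality, the member of the family nearest to $\hat\eta=1/(1+e^{-\hat f_n})$ in the metric $(\int\mathsf h^2)^{1/2}$ is the wrong one with probability at least $1/2$. On that event $\int\mathsf h^2(\eta_\omega,\hat\eta)\ge a\varepsilon/4$, and (A.1) gives part 1. For part 2, apply part 1 to $2^{N/8}$ or more words at mutual Hamming distance at least $N/8$, which exist by [19, Lemma 2.9]. ∎

## Appendix B. Results on Hölder Balls and Boolean Functions

**Theorem B.1** ([13]). *For $0<\varepsilon\le1$, every subset of $\mathcal B_r^\beta$ contains an $\varepsilon$-net of itself in the uniform norm with logarithmic size at most $C\varepsilon^{-d_*/\beta}$.*

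**Theorem B.2** (Janson; [10, Theorem 2.14]). *Let $Z$ contain each element of a finite set independently with probability $p$, and let $\mathcal T$ be a nonempty family of nonempty subsets. Put $\mu=\sum_Tp^{\#T}$ and $\Delta=\sum p^{\#(T\cup T')}$. The second sum is over ordered intersecting pairs, including $T=T'$. Then $Z$ contains no member of $\mathcal T$ with probability at most $\exp(-\mu^2/(2\Delta))$.*

**Theorem B.3** ([11, Theorem 1.3]). *Let $f:\{0,1\}^N\to\{0,1\}$ have Walsh coefficients $\hat f(S)$, and put*
$$I[f]=\sum_S\#S\cdot\hat f(S)^2=\tfrac14\sum_i\mathbb P\big(f(x)\ne f(x\oplus e_i)\big).$$
*There is an absolute constant $C$ such that, for every integer $D\ge2$,*
$$\sum_{\#S\le D}\hat f(S)^2\log\frac1{\hat f(S)^2}\le C\,I[f]\log D .$$

## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorem 2.1

**Lemma C.1.** *There is a constant $L\ge1$ such that every function $u$ computed in layer $i$ of a circuit, with any $K$ and $d_\star$, has the following properties.*

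1. *It is $(L,b^{i+1})$-Hölder.*
2. *There is a set $J$ of at most $d_*^{i+1}$ coordinates such that $|u(x)-u(y)|\le L\|x-y\|_\infty^{b^i}$ whenever $x_J=y_J$.*

*Proof.* Hölder gates are $(rd_*,b)$-Hölder and maximum gates are $(1,1)$-Hölder. This gives part 1 by induction. For part 2, a maximum gate inherits the exponent $b^i$ from layer $i-1$, so we take $J=\varnothing$. For a Hölder gate in layer $0$, let $J$ be the set of its arguments. For a higher Hölder gate, take the union of the sets belonging to its arguments. ∎

*Proof of Theorem 2.1.* There are at most $e^{Cd^2}$ choices of gate types and wiring. Fix one. Call a Hölder gate *exposed* if some path from it to the output, endpoints included, consists of Hölder gates only. At most $\sum_{j\le q}d_*^j$ gates are exposed.

Let $\zeta=\varepsilon^{1/b^q}$. Using Theorem B.1, replace each exposed gate by an admissible gate within $\zeta$, and each other Hölder gate by one within $\zeta^b$. By induction, the uniform error in layer $i$ is at most $C\zeta^{b^{i+1}}$. A maximum gate in layer $i$ therefore has error at most $C\zeta^{b^i}$. An exposed gate reads only inputs, maximum gates and exposed gates, so a second induction gives the same bound for exposed gates. The output error is thus at most $C\varepsilon$, and
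$$H_\infty(\mathcal G_q(d),\varepsilon)\lesssim\varepsilon^{-d_*/\gamma_q}+d\,\varepsilon^{-d_*/\gamma_{q-1}}+d^2. \tag{C.1}$$
At $\varepsilon=\rho_q$ the right side is $O(n\varepsilon)$, and Lemma A.1 gives the first claim. Here and below, the estimator $\hat f_n=0$ handles $\varepsilon>1/4$.

For the second claim, again let $\varepsilon=\rho_q$. By [21, Lemma C.14], $\eta$ is uniformly within $\varepsilon/8$ of a ReLU network with parameters bounded by $1$ and depth $O(\log(d/\varepsilon))$. Its width and number of nonzero parameters are $O(d^2+d\varepsilon^{-d_*/\beta}\log\frac1\varepsilon)$. The proof of [21, Lemma C.15] turns it into a network $f$ of the same order of size, with $|f|\le\log\frac1\varepsilon$ and $\mathcal E_P^\phi(f)\le8\varepsilon$. This $f$ lies in the stated class.

By [21, Corollary A.1], the class has uniform entropy $H\lesssim n\varepsilon(\log n)^3$ at radius $1/n$. By [21, Theorem 2.1 and Lemma C.10], the empirical risk minimizer has expected excess risk at most $C(\log n)^2(1+H)/n+2\mathcal E^\phi_P(f)$. The claim follows. ∎

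### C.2 Proof of Theorem 2.3

**Lemma C.2.** *Let $w\le d$, $0<\alpha\le1$ and $L\ge1$. Let $\mathcal M$ consist of the maxima of finitely many $(L,\alpha)$-Hölder functions $[0,1]^d\to[0,1]$, each depending on at most $w$ coordinates. For $0<\varepsilon\le1/2$,*
$$H_2(\mathcal M,\varepsilon)\le C_{w,\alpha,L}\,\varepsilon^{-w/\alpha}\log(d/\varepsilon).$$

*Proof.* **Step 1: selection at one scale.** Fix $f\in\mathcal M$ and integers $M,\tau\ge1$, and put $R=M\tau$. Split $[0,1]$ into $M$ equal intervals. Let $Z(x)$ be the set of pairs $(i,j)$ such that $x_i$ lies in the $j$-th interval. A *cell* is a set $T$ of $w$ pairs with distinct first entries. Its *value* is $v(T)=\inf\{f(x):T\subset Z(x)\}$. Every $x$ has a cell $T\subset Z(x)$ with $v(T)\ge f(x)-LM^{-\alpha}$: use the coordinates of a function that attains the maximum at $x$.

Go through the cells in order of decreasing value. Call a set $B$ with $\#B<w$ *full* once it lies in exactly $R^{w-\#B}$ kept cells. Keep a cell unless it contains a set that is already full. Then every $B$ with $\#B\le w$ lies in at most $R^{w-\#B}$ kept cells. In particular, at most $R^w$ cells are kept. Put
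$$f_{M,\tau}(x)=\max_{T\text{ kept}}v(T)\mathbf 1\{T\subset Z(x)\}\le f(x).$$
A rejected cell contains a full set all of whose kept cells have at least its value. So $f(x)-f_{M,\tau}(x)>LM^{-\alpha}$ is possible only if $Z(x)$ contains a full set $B$ but none of the kept cells that contain $B$.

**Step 2: the probability of failure.** Fix a full set $B$, put $e=w-\#B$, and condition on $B\subset Z(X)$, where $X\sim\lambda$. The $R^e$ sets $T\setminus B$, for kept $T\supset B$, involve only the other coordinates.

Replace these coordinates one at a time by random sets that contain each of their $M$ pairs independently with probability $1/M$. This does not increase the probability that some $T\setminus B$ is present. Indeed, given everything else, that event either holds already or requires the current coordinate to meet a set $V$ of pairs, and $\#V/M\ge1-(1-1/M)^{\#V}$.

Now apply Theorem B.2. We have $\mu=\tau^e$. Grouping pairs of sets by their intersection gives
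$$\Delta\le R^e\sum_{j=1}^e\binom ejR^{e-j}M^{-(2e-j)}\le2^w\tau^{2e-1}.$$
The conditional probability of failure is therefore at most $\exp(-\tau/2^{w+1})$. By double counting, there are at most $\binom wjR^j$ full sets of size $j$. Each lies in $Z(X)$ with probability $M^{-j}$. Hence
$$\lambda\big(f-f_{M,\tau}>LM^{-\alpha}\big)\le(1+\tau)^w\exp(-\tau/2^{w+1}). \tag{C.2}$$

**Step 3: combining scales.** Choose an integer $A=A(w)$ such that the right side of (C.2) is at most $8^{-l}$ when $\tau=A(l+1)$, for every $l\ge0$. Put
$$\tilde f=\max_{0\le l\le m}f_{2^{m-l},\,A(l+1)} .$$
It uses at most $\sum_l(2^{m-l}A(l+1))^w\le C_w2^{mw}$ cells. Moreover $0\le f-\tilde f\le L$ and $\lambda(f-\tilde f>L2^{(l-m)\alpha})\le8^{-l}$. Therefore
$$\|f-\tilde f\|_2^2\le L^24^{-m\alpha}\Big(1+\sum_{l\ge0}4^{l+1}8^{-l}\Big)=9L^24^{-m\alpha}.$$
Take the least $m$ with $3L2^{-m\alpha}\le\varepsilon/2$, and round the values down to multiples of $\varepsilon/2$. Each cell and its value can then be described by $O(\log(d/\varepsilon))$ bits. ∎

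*Proof of Theorem 2.3.* Let $\mathcal C_i$ be the class of functions computed in layer $i$ of single-pooling circuits. We claim that
$$H_2(\mathcal C_i,\varepsilon)\lesssim\varepsilon^{-d_*/\gamma_i}+\varepsilon^{-s_i}\log(d/\varepsilon). \tag{C.3}$$

After merging consecutive maxima, a maximum gate in layer $i$ is a maximum of inputs and of Hölder gates with no maximum gate beneath them. Lemma C.2 applies with $w=d_*^i$ and $\alpha=b^i$, and it gives the second term.

For a Hölder gate in layer $0$, use Theorem B.1 and the at most $d^{d_*}$ choices of arguments. For a higher Hölder gate, cover the gate itself uniformly at radius $\varepsilon$, and cover each argument in $L^2$ at radius $\varepsilon^{1/b}$ by $[0,1]$-valued functions. Jensen's inequality bounds the resulting error by $C\varepsilon$. Since $b\gamma_{i-1}=\gamma_i$ and $s_{i-1}/b\le s_i$, induction proves (C.3).

The theorem follows from Lemma A.1, with $\varepsilon$ equal to the claimed rate. ∎

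### C.3 Proof of Theorem 2.2

Put $D=\lfloor(\log n)/12\rfloor$ and $\delta=(\log D)/D$. Call a finite set *small* if its logarithmic size is at most $C\,20^D\log d$. For $d\le e^{\sqrt n}$ this is at most $Cn^{3/4}$.

Let $\pi_{i\ell}$ flip the $\ell$-th binary digit of $x_i$. Up to a null set, it is a measure-preserving involution. Define
$$\mathrm{Inf}(u)=\sum_{i\le d}\sum_{\ell\ge1}\|u-u\circ\pi_{i\ell}\|_1 .$$
A point $y\in[0,1]$ lies between $x_i$ and its flipped value for a set of $x_i$ of measure at most $2\min\{2^{-\ell},y,1-y\}$. The sum of these numbers over $\ell$ is at most $8\sqrt{y(1-y)}$. So, if $u$ is absolutely continuous in $x_i$,
$$\sum_{\ell\ge1}\|u-u\circ\pi_{i\ell}\|_1\le8\int\sqrt{x_i(1-x_i)}\,|\partial_iu| . \tag{C.4}$$

**Lemma C.3.** *There is a set $\mathcal N_0$ of $[0,1]$-valued functions with $\log\#\mathcal N_0\le C\,16^D\log d$ such that every measurable $u:[0,1]^d\to[0,1]$ satisfies*
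$$\min_{g\in\mathcal N_0}\|u-g\|_1\le C\delta\,\mathrm{Inf}(u)+C2^{-D}+\mathrm{osc}(u).$$
*Here $\mathrm{osc}(u)$ is the largest oscillation of $u$ on a dyadic cube of side $2^{-D}$.*

*Proof.* First let $f$ be a Boolean function of the first $D$ digits of all coordinates. Its Walsh coefficients of degree above $D$ have total square at most $I[f]/D$. By Theorem B.3, those of degree at most $D$ and modulus at most $2^{-D}$ have total square at most $C\delta I[f]$. At most $4^D$ coefficients remain. Rounding them to multiples of $4^{-D}$ gives a polynomial $p$ with $\|f-p\|_2^2\le C\delta I[f]+4^{-D}$. Hence
$$\|f-\mathbf 1\{p>1/2\}\|_1\le C\delta\,\mathrm{Inf}(f)+4^{1-D}.$$
Such a polynomial can be described by $O(4^DD\log(dD))$ bits. Let $\mathcal N_0$ consist of all averages of $2^D$ such indicators.

Let $\bar u$ be the average of $u$ over the dyadic cubes of side $2^{-D}$. Then
$$\int_0^1\mathrm{Inf}(\mathbf 1\{\bar u>t\})\,dt=\mathrm{Inf}(\bar u)\le\mathrm{Inf}(u).$$
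We can therefore choose $t_j\in[(j-1)2^{-D},j2^{-D})$, for $1\le j\le2^D$, so that the functions $\mathbf 1\{\bar u>t_j\}$ have average influence at most $\mathrm{Inf}(u)$. Their average is within $2^{-D}$ of $\bar u$. Apply the first paragraph to each of them. ∎

**Lemma C.4.** *For $0\le i\le q$, the functions computed in layer $i$ of arbitrary circuits have a small $L^1$ cover of radius $C\delta^{b^{i-1}}$.*

*Proof.* For $i=0$ this follows from (C.3). For Hölder gates with $i\ge1$, it follows by induction from Theorem B.1 and Jensen's inequality, as in the proof of (C.3).

It remains to treat a maximum gate $f=\max_ju_j$ in layer $i\ge1$. Put $\alpha=b^{i-1}$, $w=d_*^i$ and $\Lambda=L\delta^{\alpha-1}$. Let $J_j$ be the set that Lemma C.1 assigns to $u_j$, and define
$$F_j(x)=\sup\{u_j(y)-\Lambda\|x-y\|_\infty:\ y_{J_j}=x_{J_j}\},\qquad F=\max_jF_j .$$
Since $Lt^\alpha\le L\delta^\alpha+\Lambda t$, we have $f\le F\le\min\{1,f+L\delta^\alpha\}$. Each $F_j$ is $(\Lambda,1)$-Hölder in the variables outside $J_j$ and $(L,b^i)$-Hölder in the others. In particular $\mathrm{osc}(F)\le C\Lambda\delta$.

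Let $j(x)$ be the least index attaining $F(x)$. For a coordinate $k$, let $F^{(k)}$ be the maximum of $0$ and of those $F_j$ with $k\notin J_j$. If $k\notin J_{j(x)}$, then $F^{(k)}(x)=F(x)$. It follows that
$$\big(F(x)-F(\pi_{k\ell}x)\big)_+\le L2^{-\ell b^i}\mathbf 1\{k\in J_{j(x)}\}+\big|F^{(k)}(x)-F^{(k)}(\pi_{k\ell}x)\big| .$$
The integral of the left side is half of $\|F-F\circ\pi_{k\ell}\|_1$. Summing and using (C.4), we get
$$\mathrm{Inf}(F)\le C+C\int\sum_k|\partial_kF^{(k)}| .$$

For $k\notin J_j$ we have $F^{(k)}\ge F_j$, with equality where $j(x)=j$. Their $k$-th partial derivatives therefore agree almost everywhere on that set. The gradient of $F_j$ in the variables outside $J_j$ has $\ell^1$ norm at most $\Lambda$ almost everywhere. Each of the at most $w$ remaining indices $k$ contributes at most $\Lambda$. So the integrand is at most $(w+1)\Lambda$, and $\mathrm{Inf}(F)\le C\Lambda$.

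By Lemma C.3, $F$ is within $C\Lambda\delta\le C\delta^\alpha$ of $\mathcal N_0$, and hence so is $f$. ∎

For $q=2$ and $\beta>1$ we need a bound in $L^2$. Put
$$\varrho(x,y)=\max_i|\arcsin\sqrt{x_i}-\arcsin\sqrt{y_i}|\ \ge\ \|x-y\|_\infty .$$

**Lemma C.5.** *The class of functions $[0,1]^d\to[0,1]$ that are $1$-Lipschitz for $\varrho$ has a small partition into parts of $L^2$ diameter at most $C\delta$.*

*Proof.* If $u$ is $[0,1]$-valued and $2$-Lipschitz for $\varrho$, then almost everywhere
$$\sum_i\sqrt{x_i(1-x_i)}\,|\partial_iu|\le\mathbf 1\{u>0\}.$$
Also $\mathrm{osc}(u)\le C2^{-D/2}$. By (C.4) and Lemma C.3,
$$\min_{g\in\mathcal N_0}\|u-g\|_1\le C\delta\,\lambda(u>0)+C2^{-D/2}. \tag{C.5}$$

Let $t_j=3^jA\delta$, with a constant $A\ge1$ chosen below. We construct successively finer partitions such that any $f,f'$ in one part of the $j$-th partition satisfy
$$\lambda(|f-f'|>t_j)\le10^{-j}. \tag{C.6}$$
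For $j=0$ take the trivial partition. We stop as soon as $t_j\ge1$. Thus $j\le C\log D$ and $2^{-D/2}\le\delta10^{-j}$ throughout.

Given a part of the $j$-th partition, fix a member $f_0$ and put $u_f^\pm=(\pm(f-f_0)-t_j)_+$. Split the part according to the nearest elements of $\mathcal N_0$ to $u_f^+$ and $u_f^-$. We have
$$|f-f'|\le2t_j+|u_f^+-u_{f'}^+|+|u_f^--u_{f'}^-| .$$
For $f,f'$ in the same new part, (C.5) and (C.6) bound the total integral of the last two terms by $C_1\delta10^{-j}$, with $C_1$ independent of $A$. If $A\ge10C_1$, Markov's inequality gives (C.6) for $j+1$.

Each step multiplies the number of parts by at most $(\#\mathcal N_0)^2$, so the final partition is small. Its parts satisfy (C.6) for every $j$. Hence $\|f-f'\|_2^2\le t_0^2+\sum_jt_{j+1}^210^{-j}\le C\delta^2$. ∎

*Proof of Theorem 2.2.* By Lemma A.1(2), it suffices to find a small set that approximates every $\eta$ with $\int\mathsf h^2\le C\delta^\kappa$. If $\beta\le1$ or $q\ge3$, this follows from Lemma C.4 and (A.1).

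Now let $q=2$ and $\beta>1$, so that $1<\kappa\le2$. If the output is a Hölder gate, the circuit is single-pooling and (C.3) suffices. Otherwise $\eta$ is a maximum of functions of the form
$$G\big(\max_{i\in S_1}x_i,\dots,\max_{i\in S_w}x_i\big),\qquad w=d_*^2,$$
where the sets $S_j$ may be singletons. Each $G$ is a composition of at most two layers of inner Hölder gates. It therefore maps all of $[0,1]^w$ into $[0,1]$ and has bounded $C^{1,\kappa-1}$ norm.

Put $\tilde G(\theta)=G(\sin^2\theta_1,\dots,\sin^2\theta_w)$ for $\theta\in\mathbb R^w$. Moving a distance $t$ against the gradient shows that $0\le\tilde G-t|\nabla\tilde G|+Ct^\kappa$ for all $t>0$. The same holds for $1-\tilde G$. Optimizing over $t$ gives
$$|\nabla\tilde G|\le C\min\{\tilde G,1-\tilde G\}^{1-1/\kappa}.$$

Let $\xi=\delta^\kappa$, and let $\Theta(p)=\arcsin\sqrt{\bar p}$, where $\bar p$ is $p$ clipped to $[\xi,1-\xi]$. Then $\Theta\circ\tilde G$ is Lipschitz in the $\ell^\infty$ metric with constant
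$$\Lambda=C\xi^{1/2-1/\kappa}=C\delta^{\kappa/2-1},$$
and we may assume $\Lambda\ge2$. Nondecreasing functions commute with maxima. Hence $\Theta(\eta)/\Lambda$ belongs to the class in Lemma C.5.

Suppose that $\Theta(\eta)/\Lambda$ and $\Theta(\eta')/\Lambda$ lie in the same part. Since $\mathsf h^2(\sin^2\theta,\sin^2\theta')\le(\theta-\theta')^2$,
$$\int\mathsf h^2(\eta,\eta')\le C\xi+C(\Lambda\delta)^2\le C\delta^\kappa .$$
Choosing one $\eta$ for each part that occurs completes the proof. ∎

### C.4 Proofs of Theorem 2.4 and Theorem 2.5

**Lemma C.6.** *Let $m\ge4$ and $k=2^{m-3}$. There are sets $S_1,\dots,S_k$ of $m$ coordinates each, using $O(\sqrt k\log k)$ coordinates in all, with the following property. If $M_a=\max_{i\in S_a}x_i$, then the events*
$$E_a=\Big\{M_a\le\tfrac12-\tfrac1{2m},\quad M_{a'}>\tfrac12\text{ for all }a'\ne a\Big\}$$
*are disjoint, and $\lambda(E_a)\ge1/(50k)$.*

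*Proof.* Take the least prime $p\ge\max\{m,\sqrt k\}$, and index coordinates by $\{1,\dots,m\}\times\mathbb F_p$. Let the $S_a$ be the graphs over $\{1,\dots,m\}$ of $k$ distinct affine maps of $\mathbb F_p$. Any two share at most one coordinate. The first condition in $E_a$ has probability $2^{-m}(1-1/m)^m\ge1/(32k)$. Given it, the second fails with probability at most $k2^{1-m}=1/4$. ∎

We shall repeatedly use the following construction. Given gates $V_a$ in layer $i\le q-3$, a circuit can output
$$\big(\tfrac12-\min_aV_a\big)_+ . \tag{C.7}$$
To do so, compute all $1-V_a$ and the constant $\frac12$, take their maximum, copy it up to layer $q-1$, and use the output gate $t\mapsto t-\frac12$. These affine gates belong to $\mathcal B_2^\beta$ for every $\beta$.

*Proof of Theorem 2.4.* By [21, Theorem 2.6], circuits without maximum gates already give
$$\mathfrak R_n\gtrsim n^{-\gamma_q/(\gamma_q+d_*)}, \tag{C.8}$$
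with a constant independent of $d$ and $K$. For the other two terms, apply Lemma C.6 with $\frac18\min\{d,\sqrt n\}<k\le\frac14\min\{d,\sqrt n\}$. All circuits below then fit within dimension and width $d$.

**The second term.** Assume $d\le\sqrt n$. Let $z$ consist of $d_*$ coordinates not used by the $S_a$. Divide $[0,1]^{d_*}$ into cubes $Q$ of side $h$, where $1/h$ is an integer, and let $Q'$ be the concentric cube of half the side. Let $\omega=(\omega_{a,Q})$ be a binary array with $N=kh^{-d_*}$ entries.

Sums of rescaled smooth bumps give functions $g_a\in\mathcal B_1^\beta$ with $0\le g_a\le c_0h^\beta$ and $g_a=c_0h^\beta\omega_{a,Q}$ on $Q'$. Assume that $c_0h^\beta\le1/(2m)$, and define
$$\eta_\omega=\max_a\ \min\big\{(\tfrac12-M_a)_+,\ g_a(z)\big\}^{b^{q-1}} .$$
This function belongs to $\mathcal G_q(d)$:

- If $\beta\ge1$, it is (C.7) with $V_a=\max\{M_a,\frac12-g_a\}$ in layer $1$.
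- If $\beta<1$ and $d_*\ge2$, use the gate $(t,u)\mapsto\min\{(\frac12-t)_+,u\}^b$ in layer $1$, the gate $t\mapsto t^b$ in layers $2,\dots,q-1$, and a maximum in layer $q$.

Put $\varepsilon=(c_0h^\beta)^{b^{q-1}}$. Then $0\le\eta_\omega\le\varepsilon$, so $\mathrm{kl}(\eta_\omega,\varepsilon)\le2\varepsilon$ once $\varepsilon\le1/2$. The sets $E_a\cap\{z\in Q'\}$ are disjoint, have measure at least $c/N$, and on them $\eta_\omega=\varepsilon\omega_{a,Q}$.

Choose $1/h=\lceil(Cn/k)^{1/(\gamma_{q-1}+d_*)}\rceil$, with $C$ so large that $N\ge24(2n\varepsilon+1)$. Since $h\le n^{-c}$, our assumptions on $h$ and $\varepsilon$ hold. Lemma A.2(2) gives
$$\mathfrak R_n\gtrsim\varepsilon\asymp(d/n)^{\gamma_{q-1}/(\gamma_{q-1}+d_*)}.$$

**The third term.** Take a second copy $(M_j',E_j')$ of the construction in Lemma C.6, on new coordinates. Let $\omega\in\{0,1\}^{k\times k}$ and $\varepsilon\le1/(4m)$. In layer $1$, copy the $M_a$ and compute the constant $\frac12-\varepsilon$ and the values
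$$T_j=(1-2\varepsilon)(1-M_j').$$
On $E'_j$ we have $T_j\ge\frac12$, while $T_{j'}<\frac12-\varepsilon$ for $j'\ne j$. In layer $2$ compute
$$V_a=\max\big(\{M_a,\ \tfrac12-\varepsilon\}\cup\{T_j:\omega_{aj}=0\}\big),$$
and let $\eta_\omega$ be given by (C.7). Then $0\le\eta_\omega\le\varepsilon$.

On $E_a\cap E_j'$ we have $V_{a'}>\frac12$ for $a'\ne a$. Also $V_a\ge\frac12$ if $\omega_{aj}=0$, and $V_a=\frac12-\varepsilon$ otherwise. Thus $\eta_\omega=\varepsilon\omega_{aj}$ there. Apply Lemma A.2(2) with $N=k^2$ and $\varepsilon=\min\{ck^2/n,1/(4m)\}$. For every $d$, this gives
$$\mathfrak R_n\gtrsim\min\{d^2/n,\ 1/\log n\},$$
which completes the proof. ∎

*Proof of Theorem 2.5.* Apply Lemma C.6 with $n/8<k\le n/4$. For $\omega\in\{0,1\}^k$ let
$$W_\omega=\max_{a:\,\omega_a=1}(\tfrac12-M_a)_+,$$
with $W_0=0$. On $E_a$ we have $W_\omega=0$ if $\omega_a=0$, and $W_\omega\ge1/(2m)$ otherwise. For $0\le t\le\frac12$,
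$$\lambda(W_\omega>t)\le k(\tfrac12-t)^m\le e^{-2mt}.$$
Hence $\int W_\omega^p\le C_pm^{-p}$ for every $p>0$. We choose $\eta_\omega\in\mathcal G_q(d)$ as follows, with the $M_a$ in layer $0$.

| Case | $\eta_\omega$ | Later layers |
|---|---|---|
| $\beta\le1$ | $W_\omega^\kappa$ | $(\frac12-t)_+^b$, then $t^b$ in layers $2,\dots,q-1$, then a maximum |
| $\beta>1$, $q\ge3$ | $W_\omega$ | the construction (C.7) |
| $1<\beta\le2$, $q=2$ | $\frac12W_\omega^\beta$ | $\frac12(\frac12-t)_+^\beta$, then a maximum |
| $\beta>2$, $q=2$ | $\frac12+W_\omega$ | $1-t$ and the constant $\frac12$, then a maximum |

Put $\varepsilon=m^{-\kappa}$. Take $p_0=\varepsilon$ in the first three cases and $p_0=\frac12$ in the last. The moment bound and (A.1) give $\int\mathrm{kl}(\eta_\omega,p_0)\le C\varepsilon$.

If $\omega_a\ne\omega_a'$, then $\mathsf h^2(\eta_\omega,\eta_{\omega'})\ge c\varepsilon$ on $E_a$. This follows from $\mathsf h^2(0,p)\ge p$ in the first three cases and from (A.1) in the last. Since $k\asymp n$ and $\varepsilon\to0$, Lemma A.2(2) applies and gives $\mathfrak R_n\gtrsim\varepsilon\asymp(\log n)^{-\kappa}$. ∎

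### C.5 Proof of Theorem 2.6

The first term is (C.8). For the second, put $w=d_*^q$, $\alpha=b^q$ and $s=s_q=w/\alpha\ge1$.

For $q\ge1$, let $U$ be the function of a block $z$ of $w$ coordinates computed by the complete $d_*$-ary tree with $q$ layers of gates $t\mapsto d_*^{-1}\sum_it_i^b$. Then $\|z\|_\infty^\alpha/w\le U\le\|z\|_\infty^\alpha$. Consequently
$$t^s\le\lambda(U\le t)\le(wt)^s\qquad(0\le t\le1). \tag{C.9}$$
For $q=0$ let $U=1-z$, which also satisfies (C.9). In both cases $1-U$ can be computed in layer $q-1$ without maximum gates.

Let $k=\lceil A(n/\log d)^{s/(s+1)}\rceil$, with a constant $A$ chosen below, and put $\varepsilon=k^{-1/s}$. Form $k$ groups, each of $N=\lfloor d/(wk)\rfloor$ blocks, with all blocks disjoint. A word $\omega\in\{1,\dots,N\}^k$ selects one block from each group. Let $V_\omega$ be the minimum of $U$ over the selected blocks. Then $\eta_\omega=1-V_\omega$ belongs to $\mathcal S_q(d)$.

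By (C.9),
$$\int V_\omega^2\le\int_0^\infty2te^{-kt^s}dt\le2\varepsilon^2,$$
so (A.1) gives $\int\mathrm{kl}(\eta_\omega,1-\varepsilon)\le6\varepsilon$.

Suppose that $\omega$ and $\omega'$ differ in at least $k/2$ places, and put $t=\varepsilon/(4w)$. The event $V_{\omega'}>2t$ has probability at least $1-k(2wt)^s\ge1/2$. Independently, with probability at least $1-e^{-kt^s/2}\ge c$, some block selected only by $\omega$ has $U\le t$. On both events $\mathsf h^2(\eta_\omega,\eta_{\omega'})\ge(\sqrt2-1)^2t$. Hence $\int\mathsf h^2(\eta_\omega,\eta_{\omega'})\ge c\varepsilon$.

A Hamming ball of radius $k/2$ contains at most $2^kN^{k/2}$ words. A greedy choice therefore gives at least $(N/4)^{k/2}$ words at mutual distance at least $k/2$. Since $d\ge n$, the logarithm of this number is at least $k\log d/(4(s+1))$ for large $n$. This exceeds $2(6n\varepsilon+1)$ when $A$ is large. Lemma A.2(1) gives $\mathfrak R_n\gtrsim\varepsilon\asymp(\log d/n)^{1/(1+s)}$. ∎

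### C.6 Proof of Corollary 2.1

**Logistic risk.** The lower bound is Theorem 2.4. For $\beta\ge1$, Lemma C.1 shows that $\eta/L$ is $1$-Lipschitz for $\varrho$. Lemmas C.5 and A.1(1) then give $\mathfrak R_n\lesssim\delta\asymp\log\log n/\log n$. Together with Theorem 2.1, this proves the upper bound.

**Misclassification error, upper bound.** Minimize the empirical error over the classifiers $\operatorname{sgn}(2g-1)$, where $g$ ranges over an $L^1$ cover $\mathcal N$ of radius $\varepsilon$. By Hoeffding's inequality, the expected excess error is at most
$$2\varepsilon+C\sqrt{\log(2\#\mathcal N)/n}.$$
The cover (C.1) gives the first quantity in $\rho^{0\text{-}1}$, and Lemma C.4 gives $C\delta$.

**Misclassification error, lower bound.** In both constructions in the proof of Theorem 2.4, replace the output gate $t-\frac12$ by $t-\frac\varepsilon2$. Then $|\eta_\omega-\frac12|\le\frac\varepsilon2$, so $\mathrm{kl}(\eta_\omega,\frac12)\le\varepsilon^2$. On each of the $N$ distinguished sets we have $2\eta_\omega-1=\pm\varepsilon$, with the sign given by the corresponding entry of $\omega$.

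Repeat the proof of Lemma A.2(2), taking as the distance between two classifiers the measure of their disagreement on these sets. If $N\ge24(n\varepsilon^2+1)$, every estimator has expected excess error at least $c\varepsilon$ for some $\omega$. For $d\le\sqrt n$, the first construction allows $\varepsilon\asymp(d/n)^{\beta/(2\beta+d_*)}$. For every $d$, the second allows $\varepsilon\asymp\min\{d/\sqrt n,1/\log n\}$. Together they give the lower bound $c\rho^{0\text{-}1}$. ∎
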